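\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline\sigma}
\newcommand{\hi}{\overline\sigma}

\begin{document}
\title{\bf Reinforcement Learning with Quantile Objectives\\ at Half the Lai--Robbins Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For the expected reward, the cost of exploration in Reinforcement Learning (RL) is known exactly: the best regret over $T$ steps is $K\log T$, where $K$ is the Lai--Robbins constant of the environment. In this paper, we find the corresponding law when the objective is the $\tau$-quantile of the total reward along one trajectory of a communicating Markov decision process (MDP). If the optimal recurrent class is unique and has nonzero variance, the best regret is $(\frac12K+o(1))\log T$, for every $\tau\in(0,1)$. The saving requires knowledge of $T$, since anytime algorithms pay at least twice as much. It also has a price in expected regret, and we determine the exact trade-off. The reason is a square-root law: the best quantile regret over $T$ steps is the expected regret over about $\sqrt T$ steps. For all other communicating MDPs we prove a dichotomy. Regret is polylogarithmic if the optimal classes have equal variances. Otherwise, regret of order $\sqrt T$ is unavoidable on arbitrarily close models, even for a learner who knows the state transitions and every gain-optimal policy.
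\end{abstract}

\section{Introduction}
Reinforcement learning (RL) has a sharp theory of exploration for risk-neutral agents. An algorithm that performs well in every environment must lose $K\log T$ in expectation over $T$ steps. The constant $K$ solves an explicit information problem, and it can be attained \cite{lr,bk,gl,bm,boone}.

An agent that lives through only one trajectory may care more about its median reward, or about a reward that it secures with probability $0.95$. Both are values of the quantile $Q_\tau(R)=\inf\{v:\Prob(R\le v)\ge\tau\}$. Alipour-Vaezi, Zhong, Tsui and Khodadadian \cite{source} studied online learning of this objective in episodic Markov decision processes (MDPs). Their stated bound grows like $(2/\kappa)^H$, where $H$ is the horizon and the \emph{margin} $\kappa$ bounds the atoms of the return distribution from below. They ask for instance-dependent lower bounds and for a treatment of the average-reward setting. We take up these two questions together. There are no resets, and the learner is judged by the quantile of the reward that it collects while learning.

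The answer has a short explanation. The total reward is spread over a window of width $\sqrt T$. A mistake of probability $p$ therefore moves a quantile by at most about $p\sqrt T$, however long the mistake lasts. The learner needs an error probability of $T^{-1/2}$ instead of $T^{-1}$, and this takes half as much evidence.

The obstacle is to show that no policy does better. Quantile-optimal policies depend on the reward collected so far, and they may trade mean for variance. To see a $\log T$ term, we must control the distribution function of \emph{every} adaptive policy to within $o(\log T/\sqrt T)$. The martingale central limit theorem is too coarse, since its error can be of order $\log T/\sqrt T$ even when the conditional variances are constant \cite{bolt82}. We instead couple all policies to one Markov chain and compare their rewards through flow conservation.

\paragraph{Contributions.}
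\begin{enumerate}
\item \textbf{Exact quantile regret.} On generic communicating MDPs the optimal constant is $K/2$. We also find the trade-off with expected regret, and show that anytime algorithms lose a factor of at least two (Theorem~\ref{thm:main}). To our knowledge, this is new even for two-armed Bernoulli bandits.
\item \textbf{A square-root law.} A reduction in both directions identifies quantile regret at horizon $T$ with expected regret at horizon $\sqrt T/\log T$. It applies to any family of such MDPs, whatever its structure (Theorem~\ref{thm:sqrt}).
\item \textbf{A variance dichotomy.} For an arbitrary communicating MDP, the variances of the optimal classes decide between polylogarithmic and $\sqrt T$ regret (Theorem~\ref{thm:ties}). In particular, no algorithm has $o(\sqrt T)$ quantile regret on every communicating MDP.
\end{enumerate}

\section{Related Work}
\subsection{Risk-Sensitive MDPs}
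Li, Zhong and Brandeau \cite{li} give a dynamic program for quantiles under a known kernel, and Hau et al.\ \cite{hau} give a convergent Q-learning method. Episodic regret is studied in \cite{source} and in the follow-up \cite{buffer}, which replaces the margin by a plateau width and adds a worst-case lower bound. Percentiles of the limiting average reward \cite{filar} do not see the fluctuations that matter here. Risk-aware bandit theory usually evaluates the law of a single reward, or the empirical law of the rewards \cite{cassel}, rather than the law of their sum.

When the model is known, switching between variances leads to the control problem of McNamara \cite{mcn} and to nonlinear central limit theorems \cite{peng,cez}. The limit profile in Lemma~\ref{lem:variance} comes from that literature.

\subsection{Instance-Dependent Regret}
The constant $K$ is due to Lai and Robbins \cite{lr} for bandits, to \cite{bk,gl} for ergodic controlled chains, and to Boone and Maillard \cite{bm} for communicating MDPs, where Boone \cite{boone} attains it. Our algorithm follows the test-to-commit pattern of Dong and Ma \cite{dong}, and Lemma~\ref{lem:explore} is the classical change of measure. The relation between the constant and a polynomial bound on expected regret appears in \cite{sae}. Tails of the pseudo-regret are studied in \cite{aps,sa,fg}, and \cite{sa} shows that knowing the horizon matters for them. A quantile of the pseudo-regret differs from the regret in a quantile; see Section~\ref{sec:compare}.

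\section{Preliminaries}
We consider finite sets $\mathcal S$ of states, $\mathcal A$ of actions and $\mathcal R\subset[0,1]$ of rewards. Let $S=|\mathcal S|$, $\mathcal X=\mathcal S\times\mathcal A$ and $r_{\max}=\max\mathcal R$. A kernel $P$ assigns to each pair $x$ a law $P_x$ of the reward and the next state, with mean reward $\bar r(x)$ and state marginal $p_x$. The true kernel is unknown and \emph{communicating}: each state can be reached from each other state.

The trajectory starts at $\bar s$. At time $t$ the learner plays $x_t=(S_t,A_t)$ and observes $(r_t,S_{t+1})$. Let $R_n=\sum_{t<n}r_t$, and let $N_n(x)$ count the visits to $x$ before time $n$. Policies may be randomized and history-dependent. An \emph{algorithm} is a sequence of policies, one for each horizon $T$, that does not depend on the true kernel. It is \emph{anytime} if the policy is the same for all $T$.

A \emph{flow} is a vector $\eta\in\mathbb R_+^{\mathcal X}$ with $B\eta=0$, where
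\[
(B\eta)(s)=\sum_a\eta(s,a)-\sum_x\eta(x)p_x(s).
\]
A \emph{class} $X$ is the set of pairs that a deterministic stationary policy uses on one of its recurrent classes. The stationary laws $\mu_X$ of the classes are the extreme points of the flows of mass one \cite{put}. The gain of $X$ is $\langle\mu_X,\bar r\rangle$. Let $g$ be the largest gain, call the classes attaining it \emph{optimal}, and let $X^\star$ be their union. The policy $\pi^X$ plays the action of $X$ at the states of $X$, and a uniformly random action elsewhere.

Fix $\tau\in(0,1)$. Let $V^\star_\tau(T)$ be the largest value of $Q_\tau(R_T)$ over all policies, with $P$ known. The \emph{quantile regret} and the \emph{expected regret} of a policy are
\[
\Reg_\tau(T)=V^\star_\tau(T)-Q_\tau(R_T),\qquad \Reg(n)=gn-\E R_n .
\]
The first is the regret of \cite{source} for one episode of length $T$, measured against all history-dependent policies.

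By strict complementarity in linear programming \cite{gt}, there is $h:\mathcal S\to\mathbb R$ such that the gap
\[
\Delta(s,a)=g+h(s)-\bar r(s,a)-p_{s,a}h
\]
is zero on $X^\star$ and positive elsewhere. With $L_n=\sum_{t<n}\Delta(x_t)$, we have
\begin{equation}\label{eq:decomp}
R_n=gn+h(S_0)-h(S_n)+M_n-L_n .
\end{equation}
Here $M$ is a martingale with bounded increments and conditional variances $\omega(x_t)$, where $\omega(x)=\operatorname{Var}_{P_x}(r+h(s'))$. Thus $\Reg(n)=\E L_n+O(1)$. An optimal class $X$ has asymptotic reward variance $\sigma_X^2=\langle\mu_X,\omega\rangle$. Let $\lo$ and $\hi$ be the smallest and largest values of $\sigma_X$.

We write $\Phi$ for the normal distribution function, $z_\tau=\Phi^{-1}(\tau)$, and $\|\cdot\|$ for the $\ell_1$ norm. Positive constants $c,C$ may depend on $P$ and $\tau$, but never on $T$ or on the policy. All bounds are for sufficiently large $T$.

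\section{Long Horizon CC--QRL}
This section presents the certify-and-commit algorithm \textsc{CC--QRL} and our results. The first two theorems use the following condition.

\begin{assumption}[Regularity]\label{ass:reg}
The kernel is communicating, it has exactly one optimal class $X^\star$, and $\sigma:=\sigma_{X^\star}>0$.
\end{assumption}

We call such a kernel \emph{regular}. If $|\mathcal R|\ge2$, Lebesgue-almost every kernel is regular. For weights $\eta\ge0$ and kernels $Q,P'$, put
\[
I(\eta;Q,P')=\sum_{x:\,\eta(x)>0}\eta(x)\KL(Q_x\|P'_x).
\]

\begin{definition}[Lai--Robbins constant]
Let $P$ be regular. A regular kernel $P'$ is \emph{confusing} if $P'_x=P_x$ on $X^\star$, $P_x\ll P'_x$ for all $x$, and the optimal gain of $P'$ exceeds $g$. Set
\[
K=\inf\Big\{\sum_x\eta(x)\big(g-\bar r(x)\big):\ \eta\text{ is a flow and }I(\eta;P,P')\ge1\text{ for all confusing }P'\Big\}.
\]
\end{definition}

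The objective equals $\langle\eta,\Delta\rangle$. For a Bernoulli bandit with means $\mu_a$ and best mean $\mu_*$, we recover $K=\sum_{a:\mu_a<\mu_*}(\mu_*-\mu_a)/\mathrm{kl}(\mu_a,\mu_*)$.

The algorithm measures the evidence that a class $X$ is optimal by
\[
J(\eta,Q,X)=\inf\{I(\eta;Q,P'):\ X\text{ is a non-optimal class of }P'\}.
\]
Its subroutine $\textsc{Estimate}(m)$ plays $\lceil m\rceil$ uniformly random actions. It returns the empirical kernel $\widehat P$ of those steps, with unvisited rows filled arbitrarily, and an optimal class $\widehat X$ of $\widehat P$. We write $\hat g,\hat r$ for the optimal gain and mean rewards of $\widehat P$.

\begin{algorithm}[H]
\caption{\textsc{CC--QRL} with horizon $T$ and exponent $\gamma\in[\frac12,1]$}
\begin{algorithmic}[1]
\State Set $\lambda=\gamma\log T$ and $b=\log\lambda$. Let $(\widehat P,\widehat X)\gets\textsc{Estimate}(\sqrt\lambda)$.
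\State Let $\hat\eta$ minimize $\sum_x\eta(x)(\hat g-\hat r(x))$ over the flows of $\widehat P$ with $1/b\le\eta\le b$ and $J(\eta,\widehat P,\widehat X)\ge1+1/b$. If there is no such flow, or some pair was not visited, go to line 6.
\State For $\lceil\lambda\|\hat\eta\|\rceil$ steps, draw actions with probabilities proportional to $\hat\eta(S_t,\cdot)$. Let $N$ and $\widetilde P$ be the counts and the empirical kernel of these steps.
\State If $J(N,\widetilde P,\widehat X)<\lambda+\sqrt\lambda$, go to line 6.
\State Follow $\pi^{\widehat X}$ for $\lceil\log^2T\rceil$ steps. If no pair of $\widehat X$ led out of the states of $\widehat X$, go to line 7.
\State Let $(\widehat P,\widehat X)\gets\textsc{Estimate}(\log^2T)$.
\State Follow $\pi^{\widehat X}$ until time $T$.
\end{algorithmic}
\end{algorithm}

Lines 1--2 guess the optimal class and find the cheapest way to certify it. Lines 3--5 collect and check the certificate. Line 6 is a fallback, and line 7 commits. The level $\tau$ is not an input.

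Call an algorithm \emph{quantile-consistent} if $\Reg_\tau(T)\le T^{o(1)}$ on every regular kernel.

\begin{theorem}[Exact quantile regret]\label{thm:main}
Let $P$ be regular and $\gamma\in[\frac12,1]$.
\begin{enumerate}
\item[(a)] \textsc{CC--QRL} satisfies
\[
\Reg_\tau(T)\le(\gamma K+o(1))\log T,\qquad \Reg(T)\le(\gamma K+o(1))\log T+CT^{1-\gamma}.
\]
\item[(b)] Every quantile-consistent algorithm has $\liminf_T\Reg_\tau(T)/\log T\ge K/2$.
\item[(c)] If an algorithm has $\Reg(T)\le T^{1-\gamma+o(1)}$ on every regular kernel, then $\liminf_T\Reg_\tau(T)/\log T\ge\gamma K$.
\item[(d)] Every anytime quantile-consistent algorithm has $\liminf_T\Reg_\tau(T)/\log T\ge K$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) identify the optimal constant as $K/2$. Parts (a) and (c) give the whole frontier between the two objectives. The next theorem shows that the factor $\frac12$ does not depend on what the learner knows about the model.

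\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $P$ be regular and $n=\lfloor\sqrt T/\log T\rfloor$.
\begin{enumerate}
\item[(a)] Every policy satisfies $\Reg_\tau(T)\ge(1-C/\log T)\Reg(n)-C$.
\item[(b)] There is a rule for the steps $n,\dots,T-1$, independent of $P$ and $\tau$, such that every $n$-step policy followed by this rule satisfies
\[
\Reg_\tau(T)\le(1+C/\log T)\Reg(n)+C(\log\log T)^2 .
\]
\end{enumerate}
Consequently, let $\mathcal P$ be any family of regular kernels and $f:\mathcal P\to[0,\infty)$. Some algorithm has $\limsup_T\Reg(T)/\log T\le f$ on $\mathcal P$ if and only if some algorithm has $\limsup_T\Reg_\tau(T)/\log T\le f/2$ on $\mathcal P$.
\end{theorem}

For example, $\mathcal P$ may consist of MDPs with known deterministic rewards, as in \cite{source}.

We now drop Assumption~\ref{ass:reg}. Let $P^\theta$ be the kernel that draws an outcome from $P$ and then, with probability $\theta$, replaces the reward by $r_{\max}$.

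\begin{theorem}[Variance dichotomy]\label{thm:ties}
Let $P$ be any communicating kernel.
\begin{enumerate}
\item[(a)] If $\lo=\hi$, then \textsc{CC--QRL} has $\Reg_\tau(T)=O(\log^2T)$.
\item[(b)] If $\lo<\hi$, then \textsc{CC--QRL} has $\Reg_\tau(T)=O(\sqrt T)$. Moreover, there is $\theta_1>0$ such that every algorithm, even one that knows everything except $\theta$, has
\[
\limsup_{T\to\infty}\Reg_\tau(T)/\sqrt T>0\quad\text{under }P^\theta,\quad\text{for almost every }\theta\in(0,\theta_1).
\]
\end{enumerate}
\end{theorem}

The kernels $P^\theta$ share their state transitions and their optimal classes, so one fixed policy has bounded expected regret on all of them. The quantile oracle, however, uses high variance when it is behind its target and low variance when it is ahead. The learner knows the gain only to within $T^{-1/2}$, so it cannot reliably tell which is the case. Some exceptional set is necessary, because an algorithm can be tuned to a single $\theta$. An example of (b) is the two-armed bandit with reward laws $(\frac14,\frac12,\frac14)$ and $(\frac13,\frac13,\frac13)$ on $\{0,\frac12,1\}$.

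\section{Discussion and Conclusion}
We comment on computation, on earlier guarantees, and on the scope of the assumptions.

\subsection{Computational Aspects}
On a regular MDP, the stationary policy $\pi^{X^\star}$ is within $O(1)$ of $V_\tau^\star(T)$ by Lemma~\ref{lem:key}. No quantile dynamic program is needed at this accuracy. The infimum defining $J$ is in general nonconvex, and we do not claim that \textsc{CC--QRL} runs in polynomial time. The rule in Theorem~\ref{thm:sqrt}(b) solves at most two linear programs. Hence, on any family of regular kernels, an efficient algorithm with the optimal expected-regret constant yields an efficient algorithm with the optimal quantile-regret constant.

\subsection{Comparison with the Prior Work}\label{sec:compare}
The bounds in \cite{source,buffer} concern many episodes of fixed length. They contain a margin or a plateau width, and they are vacuous for one long episode. Our results neither use nor replace them.

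High-probability bounds for risk-neutral algorithms control $L_T$. Together with Azuma's inequality they give quantile regret of order $\sqrt T$ at best. In bandits, $L_T$ can even be bounded by a constant with probability $1-\delta$ \cite{aps}. This does not give bounded quantile regret, even for $\delta\ll\tau$, because a failure of probability $\delta$ can move the quantile by order $\delta\sqrt T$. Theorem~\ref{thm:main}(c) shows that every algorithm with logarithmic expected regret on all regular kernels pays at least twice the optimal quantile regret when $K>0$.

\subsection{Assumption Discussion}
No margin is assumed. Under $\pi^{X^\star}$ in a regular MDP, every atom of $R_T$ has mass $O(T^{-1/2})$, so no margin can hold uniformly in the horizon. Let $\kappa_T\asymp T^{-1/2}$ denote the probability per unit of reward near the quantile. Then the optimal regret is $K\log(1/\kappa_T)$ to first order, so this sensitivity enters only through its logarithm.

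Our results are asymptotic, with lower-order terms that depend on the model. Two questions remain open.
\begin{enumerate}
\item \emph{Anytime algorithms:} we prove the lower bound $K$, but do not construct a matching algorithm.
\item \emph{Ties:} we do not determine the exact regret in either case of Theorem~\ref{thm:ties}.
\end{enumerate}

\section{Appendix}
We use two facts about quantiles: $\Prob(R\ge Q_\tau(R))\ge1-\tau$, and $\Prob(R<v)<\tau$ implies $Q_\tau(R)\ge v$. We realize the MDP by independent \emph{tapes}. Each pair $x$ has a sequence of i.i.d.\ outcomes with law $P_x$, and the $i$th visit to $x$ reads the $i$th entry.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) By Lemma~\ref{lem:alg}, the algorithm commits by time $m=\lceil3\log^2T\rceil$, errs with probability $p\le T^{-\gamma}$, and has $\E L_m\le(\gamma K+o(1))\log T$. Since $p\sqrt T\le1$, Lemma~\ref{lem:linear}(ii) gives the first bound. After a correct commitment, $L$ grows only until $X^\star$ is entered. Hence $\E L_T\le\E L_m+C+CpT$, which gives the second.

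For the lower bounds we may assume $K>0$. Suppose that some $n=n(T)\le T/\log T$ satisfies
\begin{equation}\label{eq:cond}
(1+\E L_n)/n\le T^{-\gamma+o(1)}\quad\text{on every regular kernel,}
\end{equation}
where each kernel uses its own gaps. Fix $0<k<K$ and $\eps\in(0,1)$, and put $\ell=\gamma k\log T$. Lemma~\ref{lem:explore} gives $\Prob(L_n<\ell)\to0$. Apply \eqref{eq:key} with $v=Q_\tau(R_T)$. Its left side is at least $1-\tau$, so
\[
Q_\tau(R_T)\le gT+\sigma z_\tau\sqrt T-(1-\eps)\ell+o(\log T).
\]
Compare this with \eqref{eq:oracle}, and let $k\uparrow K$ and $\eps\downarrow0$. We obtain $\liminf_T\Reg_\tau(T)/\log T\ge\gamma K$. It remains to verify \eqref{eq:cond} in each case.

(b) Take $n=\lfloor\sqrt T/\log T\rfloor$. Lemma~\ref{lem:linear}(i) gives $\E L_n\le T^{o(1)}$, so \eqref{eq:cond} holds with $\gamma=\frac12$.

(c) Take $n=\lfloor T/\log T\rfloor$ and use $\E L_n\le\E L_T\le\Reg(T)+C$.

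(d) Every large integer $n$ equals $\lfloor\sqrt T/\log T\rfloor$ for some $T$. The policy does not depend on $T$, so the bound in (b) gives $\Reg(n)\le n^{o(1)}$ for that policy. Now apply (c) with $\gamma=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}
\begin{proof}
Part (a) is Lemma~\ref{lem:linear}(i).

For (b), let $X_1$ be the set of pairs played at least $n/\log T$ times in the first $n$ steps. Let $X_2$ be the class then returned by $\textsc{Estimate}((\log\log T)^2)$. If $X_1=X_2$, commit to $\pi^{X_2}$. Otherwise commit to the class returned by $\textsc{Estimate}(\log^2T)$.

If $X_1$ contains a pair outside $X^\star$, then $L_n\ge cn/\log T$. Markov's inequality and Lemma~\ref{lem:flow}(ii) therefore give
\[
q_1:=\Prob(X_1\ne X^\star)\le C(1+\E L_n)\log T/n .
\]
By Lemma~\ref{lem:basic}(i), given the first $n$ steps, $X_2\ne X^\star$ has probability at most $q_2=Ce^{-c(\log\log T)^2}$. This is smaller than every power of $1/\log T$. The commitment is wrong with probability $p\le q_1q_2+Ce^{-c\log^2T}$. Hence $p\to0$ and $p\sqrt T\le C(1+\E L_n)/\log T$.

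The rule commits by time $m=n+\lceil(\log\log T)^2\rceil+\lceil\log^2T\rceil$, and
\[
\E L_m\le\E L_n+C(\log\log T)^2+C(q_1+q_2)\log^2T\le\Big(1+\frac C{\log T}\Big)\E L_n+C(\log\log T)^2 .
\]
Lemma~\ref{lem:linear}(ii) proves (b). The last assertion follows because $\log n/\log T\to\frac12$ and every large $n$ arises from some $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ties}}
\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lem:alg}(i), the algorithm commits to an optimal class within $O(\log^2T)$ steps, except with probability $T^{-1/2}$. Equation~\eqref{eq:decomp} and Azuma's inequality give $\Reg_\tau(T)=O(\sqrt T)$ in all cases.

If $\lo=\hi=\sigma>0$, Lemma~\ref{lem:basic}(ii) gives $Q_\tau(R_T)\ge gT+\sigma z_\tau\sqrt T-C\log^2T$. Lemma~\ref{lem:variance}(i), in which $\Psi(z)=\Phi(z/\sigma)$, gives $V_\tau^\star(T)\le gT+\sigma z_\tau\sqrt T+C\log^2T$.

If $\hi=0$, then $\omega$ vanishes on $X^\star$, so $\omega\le C\Delta$. For small $c$, the process $e^{c(M_t-L_t)}$ is then a supermartingale under every policy. Hence $V_\tau^\star(T)\le gT+C$. For the algorithm, $M$ and $L$ stay constant once it has committed to an optimal class and entered it. Thus $R_T\ge gT-C\log^2T$ with probability tending to one.

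\smallskip
\emph{Lower bound.} Since $\hi>0$, we have $a:=r_{\max}-g>0$. For $\theta<1$, the kernel $P^\theta$ has gain $g+a\theta$, potential $(1-\theta)h$ and gaps $(1-\theta)\Delta$. Every optimal class sometimes pays less than $r_{\max}$, so $\lo_\theta>0$ for $\theta\in(0,1)$. By continuity, $\lo_\theta<\hi_\theta$ on some interval $(0,\theta_1)$. Fix a compact interval $\Theta\subset(0,\theta_1)$.

We claim that there is $c>0$ such that, for all large $T$ and all $\theta\in\Theta$, every policy has regret at least $c\sqrt T$ under $P^\theta$ or under $P^{\theta'}$, where $\theta'=\theta+T^{-1/2}$.

Suppose not. Then both regrets are $o(\sqrt T)$ along a sequence of horizons, policies and parameters, and we may assume that $\theta$ converges. In the rest of the argument, unprimed and primed quantities refer to $\theta$ and $\theta'$. Apply Lemma~\ref{lem:variance} to each kernel, with $v$ equal to the policy's quantile. Its constants are uniform near $\Theta$. It shows that $(gT-v)/\sqrt T$ and $(g'T-v')/\sqrt T$ have a common limit $y$, and that $\E_\theta\Pi\to0$ and $\E_{\theta'}\Pi'\to0$.

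The $\chi^2$-divergence between corresponding rows of the two kernels is $O(1/T)$. The likelihood ratio of the trajectories therefore has a bounded second moment. By Cauchy--Schwarz,
\begin{equation}\label{eq:both}
\Pi+\Pi'\to0\quad\text{in }\Prob_\theta\text{-probability}.
\end{equation}

We work under $\Prob_\theta$. The event $\max_{t\le T}|M_t|\le D\sqrt T$ has probability at least $1-C/D^2$. On it, $F_y(Y_t,u_t)\ge c_D/\sqrt T$ as long as $t\le T/2$ and $L_t\le\sqrt T$. Hence $\Pi\ge c_D\min\{1,L_{\lfloor T/2\rfloor}/\sqrt T\}$. It follows that $L_{\lfloor T/2\rfloor}=o(\sqrt T)$ in probability. Uniformly over $t\le T/2$, we obtain
\[
Y_t/\sqrt T=y+M_t/\sqrt T+o_\Prob(1),\qquad Y'_t/\sqrt T=Y_t/\sqrt T-at/T+o(1).
\]

For bounded $w$, a sum of terms $w(S_t)-p_{x_t}w$ over an interval is a martingale increment plus $O(1)$, and so is $o_\Prob(T)$. Summing $\Delta_-\ge0$ from \eqref{eq:duals} shows that the predictable variation of $M$ at time $T/4$ is at least $\lo^2T/4-o_\Prob(T)$. At time $T/2$ it is at most $CT$.

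Extend $M$ beyond $T$ by fair $\pm1$ steps. Martingales whose increments tend to zero uniformly, when parametrized by their predictable variation, converge to Brownian motion \cite{dr}. With positive probability, a Brownian motion started at $y$ stays in $(a/12,a/6)$ throughout a given compact interval of positive times. Hence, with probability bounded away from zero,
\[
Y_t/\sqrt T\in[a/16,\,3a/16]\quad\text{and}\quad Y'_t/\sqrt T\in[-a,\,-a/32]\qquad\text{for all }t\in[T/4,T/2].
\]
At these times, the coefficient of $\Delta_-$ in $\Pi$ and that of $\Delta'_+$ in $\Pi'$ are both at least $c/T$. Using \eqref{eq:duals} and $\omega'-\omega\to0$, we get
\[
\Pi+\Pi'\ge\frac cT\sum_{T/4\le t\le T/2}(\Delta_-+\Delta'_+)(x_t)\ge\frac c4(\hi^2-\lo^2)-o_\Prob(1).
\]
This contradicts \eqref{eq:both} and proves the claim.

The last step is in the spirit of Le Cam's theorem on superefficiency \cite{lecam}. Fix an algorithm and $T_0$. Let $E$ be the set of $\theta\in\Theta$ at which the regret is below $c\sqrt T$ for all $T\ge T_0$. It is a Borel set, since trajectory probabilities are polynomials in $\theta$. By the claim, $E-E$ omits $T^{-1/2}$ for all large $T$. By Steinhaus' theorem, the difference set of a set of positive measure contains a neighborhood of zero. So $E$ is null. A countable union over $T_0$ and $\Theta$ completes the proof.
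\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}[Flows and frequencies]\label{lem:flow}
Let $P$ be regular and $\mu^\star=\mu_{X^\star}$.
\begin{enumerate}
\item[(i)] Every $D\in\mathbb R^{\mathcal X}$ satisfies $\|D\|\le C\big(\|BD\|+|\sum_xD(x)|+\sum_{x\notin X^\star}|D(x)|\big)$.
\item[(ii)] Every policy satisfies $\Prob\big(\min_{x\in X^\star}N_n(x)<cn\big)\le C(1+\E L_n)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the right side of (i) vanishes, then $D$ is an invariant signed measure of mass zero for the irreducible chain on $X^\star$. So $D=0$. The right side is therefore a norm, which proves (i). Next,
\begin{equation}\label{eq:balance}
(BN_n)(s)=\mathbf 1\{S_0=s\}-\mathbf 1\{S_n=s\}+\sum_{t<n}\big(\mathbf 1\{S_{t+1}=s\}-p_{x_t}(s)\big),
\end{equation}
so $\E\|BN_n\|^2\le Cn$. By (i), $\|N_n-n\mu^\star\|\le C(\|BN_n\|+L_n)$. The inequalities of Chebyshev and Markov give (ii).
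\end{proof}

\begin{lemma}[Stationary play]\label{lem:basic}
Let $P$ be communicating. The following hold from every initial state.
\begin{enumerate}
\item[(i)] Let $\eps\in(0,1)$. Except with probability $Cme^{-cm\eps^2}$, $\textsc{Estimate}(m)$ visits every pair, $\widehat P$ has the support of $P$, and $\|\widehat P-P\|\le\eps$. Except with probability $Ce^{-cm}$, the class $\widehat X$ is an optimal class of $P$.
\item[(ii)] Let $X$ be an optimal class. Under $\pi^X$, the time to enter $X$ has exponential tails. If $\sigma_X>0$, then
\[
\sup_v\Big|\Prob(R_T<v)-\Phi\Big(\frac{v-gT}{\sigma_X\sqrt T}\Big)\Big|\le\frac C{\sqrt T}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Under uniform play, any given pair is visited within $S$ steps with probability at least $c$. This gives the exponential tails. It also shows that every pair is visited at least $cm$ times, except with probability $Ce^{-cm}$. Hoeffding's inequality on the tapes and a union bound over the counts give the first part of (i). Kernels with the same support have the same classes, and the gains of these classes are continuous. A small fixed $\eps$ gives the second part.

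We use the Berry--Esseen theorem for Markov chains \cite{bolt80}. For a finite, irreducible, aperiodic chain and a function with positive asymptotic variance, the standardized sum of $T$ terms is within $C/\sqrt T$ of $\Phi$ in Kolmogorov distance, from any initial state. Apply it to $(x_t,r_t,S_{t+1})$ on $X$, grouping the steps by the period if necessary. Conditioning on an entrance time $t_0$ adds an error of at most $Ct_0/\sqrt T$, whose mean is $O(T^{-1/2})$.
\end{proof}

\begin{lemma}[A Berry--Esseen bound for all policies]\label{lem:key}
Let $P$ be regular and $\eps\in(0,1)$. For every policy, $n\le T/\log T$, $\ell\ge0$ and $v\in\mathbb R$,
\begin{equation}\label{eq:key}
\Prob(R_T\ge v)\le1-\Phi\Big(\frac{v+(1-\eps)\ell-gT}{\sigma\sqrt T}\Big)+C_\eps\,\frac{1+\ell\,\Prob(L_n<\ell)}{\sqrt T}.
\end{equation}
In particular,
\begin{equation}\label{eq:oracle}
V_\tau^\star(T)=gT+\sigma z_\tau\sqrt T+O(1).
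\end{equation}
\end{lemma}
\begin{proof}
Run a \emph{reference chain} that starts at a state of $X^\star$, follows $\pi^{X^\star}$ forever, and reads the same tapes as the policy. Denote its counts and rewards by $N_t^*$ and $R_t^*$.

\emph{Step 1: a pathwise comparison.} Let $Z_x(m)\in\mathbb R^{\mathcal R\times\mathcal S}$ be the vector of outcome counts in the first $m$ entries of tape $x$, minus $mP_x$. Put
\[
D=N_T-N_T^*,\qquad \mathcal E=\sum_x\|Z_x(N_T(x))-Z_x(N_T^*(x))\| .
\]
Subtracting \eqref{eq:balance} for the two paths gives $\|BD\|\le4+\mathcal E$. Also $\sum_xD(x)=0$ and $\sum_{x\notin X^\star}|D(x)|\le CL_T$. By the definition of the gaps, $\langle D,\bar r\rangle=\langle BD,h\rangle-L_T$. Finally, $R_T-R_T^*$ differs from $\langle D,\bar r\rangle$ by at most $\mathcal E$. With Lemma~\ref{lem:flow}(i), these facts give a constant $C_0\ge1$ such that
\[
\|D\|\le C_0(1+\mathcal E+L_T),\qquad |R_T-R_T^*+L_T|\le C_0(1+\mathcal E).
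\]
Let $\beta=\eps/(2C_0^2)$ and
\[
W=\sum_x\sup_{m\ge0}\Big\{\|Z_x(m)-Z_x(N_T^*(x))\|-\beta|m-N_T^*(x)|\Big\}.
\]
Then $\mathcal E\le W+\beta\|D\|$, and hence $\mathcal E\le2W+1+2\beta C_0L_T$. Therefore
\begin{equation}\label{eq:path}
R_T\le R_T^*-(1-\eps)L_T+2C_0(1+W).
\end{equation}
The variable $W$ does not depend on the policy.

\emph{Step 2: the error is local.} Constants may now depend on $\eps$. For $x\in X^\star$, every $m$ equals $N_t^*(x)$ for some $t$, so we may index the supremum by $t$. Put $j=|t-T|$. The term in braces is at most $2j$. Except with probability $Ce^{-cj}$, the reference chain visits $x$ at least $cj$ times between $t$ and $T$. The process $Z_x(N_t^*(x))$ is a martingale with bounded increments. By Azuma's inequality, the term is therefore positive with probability at most $Ce^{-cj}$. For $x\notin X^\star$ we have $N_T^*(x)=0$, and the same bounds hold with $j=m$. Summing over $j$ gives $\E W\le C$.

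Let $t_1=\lfloor T/3\rfloor$ and $t_2=\lfloor2T/3\rfloor$. Define $W'$ like $W$, but restrict to $t\ge t_2$ when $x\in X^\star$. Then $0\le W'\le W$, and $W'=W$ except with probability $Ce^{-cT}$.

\emph{Step 3: the middle third smooths the error.} Let $\mathcal G$ be generated by the policy's random seed, the tapes outside $X^\star$, and the reference path up to time $t_1$ and from time $t_2$ on. Then $U=2C_0(1+W')$ is $\mathcal G$-measurable.

Given $\mathcal G$, the law of $R^*_{t_2}-R^*_{t_1}$ depends only on the states at times $t_1$ and $t_2$. The positive entries of the powers of an irreducible stochastic matrix are bounded below. So conditioning on the state at $t_2$ increases probabilities by at most a constant factor. By Lemma~\ref{lem:basic}(ii), every $\mathcal G$-measurable interval $\mathcal I$ satisfies
\begin{equation}\label{eq:anti}
\Prob(R_T^*\in\mathcal I\mid\mathcal G)\le C(1+|\mathcal I|)/\sqrt T .
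\end{equation}

Let $G$ be the event that the reference chain has read $n$ entries of every tape in $X^\star$ by time $t_1$. It fails with probability at most $Ce^{-cT}$. On $G$, the policy's first $n$ steps are determined by $\mathcal G$. Thus $E=G\cap\{L_n<\ell\}$ belongs to $\mathcal G$.

Write $\ell'=(1-\eps)\ell$. On $G\cap\{W=W'\}$, inequality \eqref{eq:path} shows that $R_T\ge v$ implies
\[
R_T^*\ge v+\ell'\qquad\text{or}\qquad R_T^*\in[\,v+\ell'-U-\ell'\mathbf 1_E,\ v+\ell'\,).
\]
Bound the first event by Lemma~\ref{lem:basic}(ii) and the second by \eqref{eq:anti}. This proves \eqref{eq:key}. Taking $\ell=0$ gives the upper bound in \eqref{eq:oracle}, and the policy $\pi^{X^\star}$ gives the lower bound.
\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
Let $P$ be regular and $1\le m\le2\sqrt T/\log T$.
\begin{enumerate}
\item[(i)] Every policy has $\Reg_\tau(T)\ge(1-C/\log T)\,\E L_m-C$.
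\item[(ii)] Suppose that a policy follows $\pi^{\widehat X}$ from time $m$ on, where $\widehat X$ is determined by time $m$ and $p=\Prob(\widehat X\ne X^\star)\le c$. Then $\Reg_\tau(T)\le(1+C/\log T)\,\E L_m+C(1+p\sqrt T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=gm-R_m$. By \eqref{eq:decomp} and $L_m\le Cm$, we have $\E Y=\E L_m+O(1)$ and $\E Y^2\le Cm(1+\E L_m)$. Put $\delta=(1+\E L_m/\log T)/\sqrt T$, which tends to zero uniformly over policies. The functions $\Phi''(z)$ and $z\Phi'(z)$ are bounded. A second-order expansion around $\E Y$ therefore gives, uniformly in $v$,
\[
\Lambda(v):=\E\,\Phi\Big(\frac{v-gT+Y}{\sigma\sqrt{T-m}}\Big)=\Phi\Big(\frac{v-gT+\E Y}{\sigma\sqrt T}\Big)+O(\delta).
\]
Condition on the first $m$ steps. Lemma~\ref{lem:key}, applied with $\ell=0$ to the remaining steps, gives $\Prob(R_T<v)\ge\Lambda(v)-C/\sqrt T$. In case (ii), Lemma~\ref{lem:basic}(ii) gives $\Prob(R_T<v)\le\Lambda(v)+p+C/\sqrt T$.

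Since $\Phi^{-1}$ is Lipschitz near $\tau$, the difference $Q_\tau(R_T)-(gT+\sigma z_\tau\sqrt T-\E Y)$ is at most $C\delta\sqrt T$. In case (ii) it is at least $-C(\delta+p)\sqrt T$. Now use \eqref{eq:oracle}.
\end{proof}

\begin{lemma}[Exploration is unavoidable]\label{lem:explore}
Suppose that an algorithm satisfies \eqref{eq:cond}. If $P$ is regular and $0<k<K$, then $\Prob(L_n<\gamma k\log T)\to0$.
\end{lemma}
\begin{proof}
Let $\mathcal S^\star$ be the set of states of $X^\star$. Let $\mathcal K$ consist of the vectors $\eta\ge0$ that vanish on $X^\star$, have $\langle\eta,\Delta\rangle\le k$, and satisfy $(B\eta)(s)=0$ for $s\notin\mathcal S^\star$. This set is compact.

By irreducibility, $B$ maps the vectors supported on $X^\star$ onto the zero-sum vectors supported on $\mathcal S^\star$. So each $\eta\in\mathcal K$ becomes a flow after we add a suitable vector on $X^\star$ and a large multiple of $\mu^\star$. This changes neither its cost nor its information against confusing kernels. Since $k<K$, some confusing $P'$ has $I(\eta;P,P')<1$. By compactness, there are $\eps>0$ and confusing kernels $P^1,\dots,P^d$ with $\min_jI(\eta;P,P^j)\le1-2\eps$ on a neighborhood of $\mathcal K$.

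Put $\lambda=\gamma\log T$, and let $\eta$ be the restriction of $N_n/\lambda$ to the pairs outside $X^\star$. On $\{L_n<k\lambda\}$, each of these pairs is played $O(\lambda)$ times. By the law of large numbers, $\max_{m\le C\lambda}\|Z_x(m)\|=o_\Prob(\lambda)$. Pairs of $X^\star$ neither start nor end outside $\mathcal S^\star$. Hence \eqref{eq:balance} and compactness show that $\eta$ is within $o_\Prob(1)$ of $\mathcal K$ on this event. For the same reason, the log-likelihood ratio $\Gamma_j$ of $P$ against $P^j$ over the first $n$ steps equals $\lambda(I(\eta;P,P^j)+o_\Prob(1))$.

Up to probability $o(1)$, the event $\{L_n<k\lambda\}$ is thus covered by the events
\[
E_j=\{L_n<k\lambda,\ \Gamma_j\le(1-\eps)\lambda\}.
\]
The optimal class of $P^j$ has gain above $g$, so it contains a pair outside $X^\star$. On $E_j$ this pair is played $O(\log T)=o(n)$ times. Lemma~\ref{lem:flow}(ii) for $P^j$ and \eqref{eq:cond} give $\Prob_{P^j}(E_j)\le T^{-\gamma+o(1)}$. Therefore $\Prob(E_j)\le T^{\gamma(1-\eps)}\Prob_{P^j}(E_j)\to0$.
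\end{proof}

\begin{lemma}[Cheap certificates]\label{lem:cert}
Let $P$ be regular. Then $K<\infty$. For every $\eps>0$, some strictly positive flow $\eta_0$ has $\langle\eta_0,\Delta\rangle\le K+\eps$ and $J(\eta_0,P,X^\star)>1$.
\end{lemma}
\begin{proof}
Suppose that $P'$ is close to $P$ and agrees with it on $X^\star$. Its gaps, computed with $(g,h)$, are nonnegative, so its optimal gain is $g$. Confusing kernels are therefore bounded away from $P$. The stationary flow of the uniform policy is strictly positive, and a large multiple of it is feasible. So $K<\infty$.

Scale up a nearly optimal flow slightly, and add a small multiple of this positive flow. We get a strictly positive flow $\eta$ of cost at most $K+\eps$ with
\begin{equation}\label{eq:strict}
\inf\{I(\eta;P,P'):P'\text{ confusing}\}>1 .
\end{equation}
Adding $j\mu^\star$ does not change the cost. Suppose that $J(\eta+j\mu^\star,P,X^\star)\le1$ for all $j\ge1$. Choose kernels $P^j$ for which $X^\star$ is a non-optimal class and $I(\eta+j\mu^\star;P,P^j)\le1+1/j$. Along a subsequence, $P^j\to P'$. The limit agrees with $P$ on $X^\star$ and has $I(\eta;P,P')\le1$. In particular $P_x\ll P'_x$ for all $x$, so $P'$ is communicating.

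We show that $X^\star$ is not the only optimal class of $P'$. Otherwise, let $h'$ be a potential for $P'$ with positive gaps off $X^\star$. Solve the Poisson equation of $P^j$ on the class $X^\star$, normalized to agree with $h'$ at one state, and extend the solution by $h'$. These solutions converge to $h'$, and the gains converge to $g$. For large $j$, the resulting gaps are zero on $X^\star$ and positive elsewhere. Then $X^\star$ is optimal for $P^j$, a contradiction.

So $P'$ has a flow $\mu'$ of mass one and gain at least $g$ that charges a pair outside $X^\star$. We perturb the rows outside $X^\star$ twice.

First, with a small probability $\delta$, let the outcome be a self-loop with reward $r_{\max}$. Dividing $\mu'$ by $1-\delta$ outside $X^\star$ gives a flow of the new kernel. Its extra mass earns $r_{\max}$, which exceeds $g$ because $\sigma>0$. The optimal gain is now strictly above $g$.

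Second, with a much smaller probability, replace the reward at each $x\notin X^\star$ by an independent draw from a law of full support on $\mathcal R$. The flows do not change. As in Lemma~\ref{lem:flow}(i), distinct flows of mass one differ outside $X^\star$. A generic choice of the means therefore makes the optimal class unique. This class has gain above $g$, so it uses a perturbed pair and has positive variance.

The perturbed kernels are confusing and can be made to converge to $P'$. Their information then converges to $I(\eta;P,P')\le1$, contradicting \eqref{eq:strict}.
\end{proof}

\begin{lemma}[Analysis of \textsc{CC--QRL}]\label{lem:alg}
The algorithm reaches line 7 by time $m=\lceil3\log^2T\rceil$.
\begin{enumerate}
\item[(i)] If $P$ is communicating, it commits to an optimal class with probability at least $1-T^{-\gamma}$.
\item[(ii)] If $P$ is regular, then $\E L_m\le(K+o(1))\lambda$.
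\end{enumerate}
\end{lemma}
\begin{proof}
Lines 1--4 take $O(b\lambda)$ steps, which gives the time bound.

(i) Line 6 errs with probability at most $Ce^{-c\log^2T}$. If line 3 is reached, every transition of $\widehat P$ is possible under $P$. So either $\widehat X$ is a class of $P$, or $\pi^{\widehat X}$ can exit $\widehat X$ from each of its states. In the second case, line 5 sees no exit with probability at most $Ce^{-c\log^2T}$.

If $\widehat X$ is a non-optimal class of $P$, passing line 4 requires $I(N;\widetilde P,P)\ge\lambda+\sqrt\lambda$. Use fresh tapes for line 3. For fixed counts $N$ and empirical laws $Q$, the probability that the corresponding tape prefixes have these laws is at most $e^{-I(N;Q,P)}$. There are at most $(Cb\lambda)^C$ choices of $(N,Q)$. So this error has probability $o(e^{-\lambda})$, and (i) follows.

(ii) We first record a continuity bound. Let $Q,Q'$ have the support of $P$ and lie within $\delta$ of it. Let $1/b\le\eta\le b$ and $\|\eta'-\eta\|\le\delta$, with $b\delta$ small. Then $Q'\ge(1-C\delta)Q$ entrywise, and the entropies of corresponding rows differ by $O(\delta)$. Write $\KL$ as cross-entropy minus entropy. This gives $\KL(Q'_x\|P'_x)\ge(1-C\delta)\KL(Q_x\|P'_x)-C\delta$ for every $P'$. Hence
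\begin{equation}\label{eq:robust}
J(\eta',Q',X^\star)\ge(1-Cb\delta)\,J(\eta,Q,X^\star)-Cb\delta .
\end{equation}

Below we discard events of total probability at most $e^{-\lambda^{1/5}}$. They contribute $o(1)$ to $\E L_m$. By Lemma~\ref{lem:basic}(i), we may assume that line 1 visits every pair, that $\widehat X=X^\star$, and that $\widehat P$ has the support of $P$ and lies within $\lambda^{-1/8}$ of it.

Take $\eta_0$ from Lemma~\ref{lem:cert}. The flow of $\widehat P$ with the same mass and the same action probabilities is within $O(\lambda^{-1/8})$ of $\eta_0$. By \eqref{eq:robust}, it is feasible in line 2 for large $T$. The minimum in line 2 is therefore at most $K+o(1)$. Since $\|B\hat\eta\|\le Cb\lambda^{-1/8}$, we also have $\langle\hat\eta,\Delta\rangle\le K+o(1)$.

Let $\pi$ be the policy of line 3, and let $p^\pi$ be its state transition matrix under $P$. Put $D=N-\lambda\hat\eta$ and $d(s)=\sum_aD(s,a)$. By Azuma's inequality and \eqref{eq:balance}, we may assume that
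\[
|D(s,a)-\pi(a|s)d(s)|\le\lambda^{7/8},\qquad \|BD\|\le Cb\lambda^{7/8}.
\]
Thus $\|d-dp^\pi\|\le Cb\lambda^{7/8}$, while $|\sum_sd(s)|\le1$. All action probabilities are at least $c/b^2$, so the mean hitting times of $p^\pi$ are at most $Cb^{2S}$. Every $f$ with $|f|\le1$ is therefore its stationary mean plus $w-p^\pi w$, for some $w$ with $|w|\le Cb^{2S}$. Pairing with $d$ gives $\|d\|\le Cb^{2S+1}\lambda^{7/8}$. Consequently $\|N/\lambda-\hat\eta\|\le\lambda^{-1/9}$.

Each pair is then visited at least $\lambda/(2b)$ times. By Hoeffding's inequality, we may assume that $\widetilde P$ has the support of $P$ and lies within $\lambda^{-1/9}$ of it. Now \eqref{eq:robust} gives $J(N,\widetilde P,X^\star)\ge\lambda(1+1/(2b))\ge\lambda+\sqrt\lambda$, so line 4 passes. Line 5 passes because $X^\star$ is closed. Line 1 adds $O(\sqrt\lambda)$ to $L$, line 3 adds at most $(K+o(1))\lambda$, and the later steps add $O(1)$ in expectation.
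\end{proof}

For the last lemma, let $P$ be communicating with $\lo>0$. Put $\varsigma(z)=\hi$ for $z<0$ and $\varsigma(z)=\lo$ for $z\ge0$. Define
\[
\Psi(z)=\frac{2}{(\lo+\hi)\sqrt{2\pi}}\int_{-\infty}^ze^{-q^2/(2\varsigma(q)^2)}\,dq,\qquad F(y,u)=\Psi(y/\sqrt u).
\]
Then $\Psi$ is a distribution function, $\Psi''$ is Lipschitz, and $F_u=\frac12\varsigma(y)^2F_{yy}$. The derivative $F_{yy}$ is positive for $y<0$ and negative for $y>0$. We write $F_{yy}^\pm$ for its positive and negative parts.

The flows of mass one supported on $X^\star$ are exactly the optimal ones. Linear programming duality over these flows gives functions $w_\pm\ge0$ and a constant $C_0$ such that, for all $x=(s,a)$,
\begin{equation}\label{eq:duals}
\begin{aligned}
\Delta_+(x)&:=\hi^2-\omega(x)+w_+(s)-p_xw_++C_0\Delta(x)\ge0,\\
\Delta_-(x)&:=\omega(x)-\lo^2+w_-(s)-p_xw_-+C_0\Delta(x)\ge0 .
\end{aligned}
\end{equation}
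Duality gives these inequalities on $X^\star$, and a large $C_0$ extends them to the other pairs.

\begin{lemma}[Control of the variance]\label{lem:variance}
Let $u_t=T-t+\log^2T$.
\begin{enumerate}
\item[(i)] For every $v$ there are functions of the history $Y_t=gT-v+R_t-gt+O(\log^2T)$ such that every policy satisfies
\[
\Prob(R_T\ge v)+\tfrac12\,\E\,\Pi\le\Psi\Big(\frac{gT-v}{\sqrt T}\Big)+\frac{C\log^2T}{\sqrt T}.
\]
Here $\Pi=\sum_{t<T}\big[F_y\Delta(x_t)+F_{yy}^+\Delta_+(x_t)+F_{yy}^-\Delta_-(x_t)\big]\ge0$, with derivatives taken at $(Y_t,u_t)$.
\item[(ii)] $V_\tau^\star(T)=gT-\Psi^{-1}(1-\tau)\sqrt T+o(\sqrt T)$.
\end{enumerate}
Both estimates are uniform over the kernels $P^\theta$ in the proof of Theorem~\ref{thm:ties}, for $\theta$ in a compact subset of $(0,1)$.
\end{lemma}
\begin{proof}
(i) For a constant $C_1$ chosen below, let $d_t=C_1\log T/u_t$, and set
\begin{align*}
Y_t&=gT-v+(2C_1+2)\log^2T+M_t-L_t-\sum_{i<t}d_i,\\
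G_t&=F+\tfrac12F_{yy}^+\,w_+(S_t)+\tfrac12F_{yy}^-\,w_-(S_t),
\end{align*}
where $F$ and its derivatives are evaluated at $(Y_t,u_t)$. For large $T$ we have $d_t\le1$ and $\sum_td_t\le2C_1\log^2T$. Put $z=Y_t/\sqrt{u_t}$.

Suppose first that $|z|\le3\hi\sqrt{\log T}$. Over one step, $F_y$ changes by a factor $1+o(1)$. Differentiation gives $|F_{yy}|\le C|z|F_y/\sqrt u=o(F_y)$ and, almost everywhere,
\[
|F_{yyy}|+|F_{yu}|+|F_{uu}|+|F_{yyu}|\le CF_y\log T/u .
\]
The increment of $Y$ is bounded. Given the past and $x_t$, its mean is $-(\Delta+d_t)$ and its variance is $\omega$. Use Taylor's formula, the equation for $F_u$, and \eqref{eq:duals}. The conditional mean of $G_{t+1}-G_t$ is at most
\[
-F_y(\Delta+d_t)-\tfrac12F_{yy}^+\Delta_+-\tfrac12F_{yy}^-\Delta_-+C|F_{yy}|(\Delta+d_t)+CF_y\log T/u_t ,
\]
where $C$ does not depend on $C_1$. Take $C_1\ge2C$. The drift is then at most $-\frac12$ times the $t$th term of $\Pi$.

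If $|z|>3\hi\sqrt{\log T}$, the Gaussian tails make both the drift and that term $O(T^{-2})$. Summing over $t$ gives $\E G_T+\frac12\E\Pi\le G_0+C/T$.

We always have $G_T\ge F(Y_T,u_T)\ge0$. If $R_T\ge v$, then $Y_T\ge\log^2T$, so $G_T\ge\Psi(\log T)\ge1-1/T$. Finally, $G_0\le\Psi((gT-v)/\sqrt T)+C\log^2T/\sqrt T$, because $\Psi'(z)$ and $z\Psi'(z)$ are bounded. This proves (i), and with it the upper bound in (ii).

(ii) Fix $y_0>\Psi^{-1}(1-\tau)$ and $\eps>0$. Put $\widetilde Y_t=y_0\sqrt T+R_t-gt$. Split time into blocks of length $m=\lceil T^{3/4}\rceil$, the last possibly shorter. In a block that starts at time $t$, follow $\pi^X$ for an optimal class with $\sigma_X=\varsigma(\widetilde Y_t)$.

By \eqref{eq:decomp} and Lemma~\ref{lem:basic}(ii), the increment of $\widetilde Y$ over a block has conditional mean $O(1)$, second moment $\sigma_X^2m+O(\sqrt m)$, and third absolute moment $O(m^{3/2})$. By Taylor's formula, the drift of $F(\widetilde Y_t,T-t+\eps T)$ over a block is
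\[
O_\eps\big(T^{-1/2}+\sqrt m/T+(m/T)^{3/2}\big).
\]
The total drift over the $O(T^{1/4})$ blocks is $o(1)$. Also $F(y,\eps T)\le\mathbf 1\{y\ge-\eps^{1/4}\sqrt T\}+\Psi(-\eps^{-1/4})$. Therefore
\[
\Prob\big(R_T\ge gT-(y_0+\eps^{1/4})\sqrt T\big)\ge\Psi\big(y_0/\sqrt{1+\eps}\big)-\Psi(-\eps^{-1/4})-o(1).
\]
The right side exceeds $1-\tau$ for small $\eps$ and large $T$. Letting $\eps\downarrow0$ and $y_0\downarrow\Psi^{-1}(1-\tau)$ proves (ii).

For uniformity, note that the kernels $P^\theta$ have the same state transitions and the same $X^\star$. On a compact subset of $(0,1)$, the potentials are bounded, and $\lo$ and the positive gaps are bounded below. The functions $w_\pm$ solve linear programs with a fixed constraint matrix and bounded data, so they can be chosen bounded. The constants depend on the kernel only through these quantities.
\end{proof}

\end{document}
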